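# Learning Equal Matrix Grammars by Transposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takada showed that a polynomial-time learner for regular sets yields polynomial-time learners for equal matrix grammars of a fixed order, if the grammars are *t*-even for a given *t* or the examples are structural. We prove both statements by one short argument: write a string as an array, and read the array by columns instead of rows. The proof needs no control sets, no parsing in an auxiliary grammar, and no normal form or unambiguity lemma. Targets are measured by deterministic automata and grammars. If structural examples are used without equivalence queries, they must eventually exhibit the label of every useful rule, as in Takada's proof. We also prove directly that every equal matrix language has a grammar learnable from positive structural examples, and we carry the results over to multitape automata.

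## 1 Introduction

An equal matrix grammar of order k, in the sense of Siromoney [9], runs k right-linear derivations in lockstep and concatenates the results. Takada [11, Theorems 5.3 and 6.3] reduced the learning of these grammars to the learning of regular sets in two cases. In the *even* case, the k components grow at known relative speeds. In the *structured* case, a marker separates the steps of each derivation.

His proof develops the control set method of [10]. It represents a language by an auxiliary grammar and a regular set of rule sequences, and shows that this set is unique if the auxiliary grammar is unambiguous. The even case then uses a normal form and a universal grammar. The structured case uses an unambiguity lemma and a preliminary phase that identifies the auxiliary grammar, whose rules become the alphabet of the regular learner. In both cases the examples are parsed in the auxiliary grammar.

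For even grammars a shorter route is known. Sempere and García [8] reduced even linear languages to regular sets by rearranging the strings. Fernau and Sempere [5] developed this idea for permutations of positions that depend on the length of the string; see also Fernau [4] for matrix languages. In the even case our map is such a permutation, and we claim no novelty for it.

Our contribution is to bring the structured case, which concerns arbitrary equal matrix grammars, under the same argument. We let the permutation depend on the positions of the markers. It is still a length-preserving bijection on all strings over a fixed alphabet, and it does not depend on the target. The regular learner can therefore start before any rule is known. The labels of the rules are collected from positive examples, as in Takada's algorithm CRA, but they serve only to write down conjectures. Both theorems then follow from two lemmas and one simulation (Sections 3 and 4). Sections 5 and 6 treat positive examples and multitape automata.

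## 2 Preliminaries

Fix an alphabet Σ and an integer k ≥ 1. The empty string is λ, and e is the k-tuple (λ, …, λ). The set accepted by an automaton M is T(M). DFA and NFA stand for deterministic and nondeterministic finite automaton.

We draw an *equal matrix grammar of order k* (k-EMG) G as a graph. Its vertices are the start symbol S, a sink f, and the k-tuples of nonterminals occurring in the rules. Each rule is an edge labelled by a tuple (u₁, …, uₖ) of terminal strings:

| type | rule | edge |
|---|---|---|
| initial | [S → u₁A₁ ⋯ uₖAₖ] | from S to (A₁, …, Aₖ) |
| inner | [A₁ → u₁B₁, …, Aₖ → uₖBₖ] | from (A₁, …, Aₖ) to (B₁, …, Bₖ) |
| terminal | [A₁ → u₁, …, Aₖ → uₖ] | from (A₁, …, Aₖ) to f |

A derivation of a terminal string is a path from S to f, which we call *successful*. If its j-th label is (u₁ⱼ, …, uₖⱼ) for j = 1, …, n, the path *yields*

> (u₁₁ ⋯ u₁ₙ)(u₂₁ ⋯ u₂ₙ) ⋯ (uₖ₁ ⋯ uₖₙ).

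L(G) is the set of yields. Conversely, any finite graph with edges of these three types is a k-EMG: give each vertex other than S and f its own k nonterminals. The size |G| is the number of edges plus the total length of their labels.

**Definition** Let t = (t₁, …, tₖ) be a fixed tuple of positive integers. G is *t-even* if its initial edges are labelled e and every other label has entries of lengths rt₁, …, rtₖ, for some integer r ≥ 1 depending on the edge.

**Definition** Let # ∉ Σ. The *structured grammar* of G is obtained by appending # to every entry of every label. To identify G *from structural examples* is to find a structured grammar for the language of this grammar, using information about that language.

In [11] the markers are distributed differently among the rules, but each path has the same yield, so the difference is only notational.

## 3 Representation by Transposition

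We treat the two cases together, with the following notation. In this section and the next, "grammar" means a t-even k-EMG in the first case and a structured k-EMG in the second.

| case | alphabet Δ | blocks Xᵢ | n₀ |
|---|---|---|---|
| even | Σ | strings over Σ of length tᵢ | 1 |
| structured | Σ ∪ {#} | strings u# with u ∈ Σ\* | 2 |

A *column* is a string in X = X₁ ⋯ Xₖ. It splits uniquely into k blocks, and we identify it with the tuple of these blocks. No column is empty or a proper prefix of another. For n ≥ 1 we have

> X₁ⁿ ⋯ Xₖⁿ = Xⁿ.

Indeed, in the even case both sides consist of the strings of length n(t₁ + ⋯ + tₖ). In the structured case both consist of the strings that contain exactly nk markers and end in a marker.

Let W be the disjoint union of the sets Xⁿ for n ≥ n₀. Consider the k × n arrays (xᵢⱼ) with xᵢⱼ ∈ Xᵢ and n ≥ n₀. By the identity above, reading by rows and reading by columns are both bijections from these arrays onto W.

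**Definition** The *transposition* τ sends the row reading w of an array to its column reading, and fixes every string outside W. The columns of this array are the *columns of w*. The *columns of* a language L ⊆ W are those of its strings.

Thus τ is a length-preserving bijection of Δ\*. Both τ and τ⁻¹ are computed in polynomial time by counting symbols or markers and moving blocks.

**Example** The rules [S → ABC], [A → aA, B → bbB, C → cC] and [A → a, B → bb, C → c] form a (1,2,1)-even grammar. Here τ sends `aa bbbb cc` to `abbc abbc`. For the structured grammar, τ sends `#a#a# #bb#bb# #c#c#` to `### a#bb#c# a#bb#c#`. The spaces are only for legibility.

To measure running time, we call a grammar *deterministic* if every label other than e is a single column, and from each vertex each label leads to at most one vertex other than f. In the structured case this is the determinism of [11].

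**Lemma 3.1** *Let G be a grammar and L = L(G). Then L ⊆ W, the distinct columns of L have total length at most |G|, and τ(L) is accepted by an NFA with O(|G|) states. If G is deterministic, τ(L) is accepted by a DFA with O(|G|) states.*

*Proof.* Every label is a k × r array of blocks, where r = 0 for the label e. Place the labels of a successful path side by side. The resulting array has at least n₀ columns, and its row reading is the yield w. Hence w ∈ W, every column of w is a column of a label, and

> (1) τ(w) is the string spelled by the path when each label is read by columns.

Reading the labels in this way and subdividing the edges gives the NFA.

Suppose G is deterministic. At each vertex, merge the outgoing columns along their common prefixes into a tree. Each column ends at a leaf and has at most one target other than f. Identify the leaf with that target, or with a dead state if there is none, and send all missing transitions to the dead state. Add one bit recording whether the last symbol completed an edge into f, and accept when it is set. Start at S in the structured case. In the even case start at the end of the unique initial edge, or at the dead state if there is no such edge. By (1), this DFA accepts τ(L). □

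**Lemma 3.2** *From a DFA M over Δ and a finite set Γ of columns, one can construct in polynomial time a deterministic grammar G(M, Γ) that generates*

> (2) { w ∈ W : τ(w) ∈ T(M) and all columns of w lie in Γ }.

*Proof.* Let M = (K, Δ, δ, q₀, F), and take the vertices K ∪ {S, f}. For q ∈ K and c ∈ Γ, draw an edge labelled c from q to δ(q, c), and another from q to f if δ(q, c) ∈ F. In the even case, draw an edge labelled e from S to q₀. In the structured case, draw an edge labelled c from S to δ(q₀, c) for each c ∈ Γ. The successful paths spell exactly the strings c₁ ⋯ cₙ ∈ T(M) with n ≥ n₀ and all cⱼ ∈ Γ. Now apply (1). □

In particular, every grammar has an equivalent deterministic one: take M to accept τ(L), and take Γ to be the set of columns of L.

## 4 Learning Even and Structured Equal Matrix Grammars

A *learner* may read examples labelled positive or negative, ask membership queries, and output conjectures. It need not use every source of information. Success is defined in one of the two usual ways.

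- *With equivalence queries* [2], each conjecture is answered by "yes" or by a labelled counterexample, and the learner must reach "yes".
- *Without equivalence queries*, the learner reads a finite or infinite sequence of examples, and its conjectures must settle on a correct one. This includes identification in the limit [7].

A learner is *polynomial* if, at every moment, the time it has used is bounded by a polynomial in the size of the target, the total size of the examples read, and the length of the longest counterexample received.

The size of a regular set is that of its smallest DFA. The size of a language generated by a grammar is that of its smallest deterministic grammar. This measure loses nothing against [11]. Suppose that Takada's auxiliary grammar is G⁰ and that a DFA with d states accepts his control set. Their product is a deterministic grammar with at most d copies of each rule of G⁰, so it has size at most d|G⁰|.

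Let R be a learner for regular sets over Δ. If R places a requirement on its examples, we place that requirement on the transposed examples, just as [11] must place it on the parsed ones. Since τ is a length-preserving bijection, a presentation of all strings with their labels remains such a presentation, and a finite sample keeps its size.

The examples *cover* L if every column of L is a column of some positive example. This is automatic if every member of L is eventually presented. In the structured case it also holds if the examples include a *representative sample* in the sense of [11]. That is a finite subset of L whose derivations, in some structured grammar for L, use every edge lying on a successful path.

Figure 1 describes the new learner.

```
Algorithm R'
Set Γ := X in the even case, and Γ := ∅ in the structured case.
Run R, writing M for its latest conjecture.

1. On an example w, give τ(w) to R with the same label.
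   If w is positive, add its columns to Γ.
2. When R asks a membership query z, ask τ⁻¹(z) and relay the answer.
3. When R conjectures M, output G(M,Γ). Without equivalence
   queries, output G(M,Γ) again whenever Γ grows.
4. On "yes", halt. On a counterexample w:
   (a) if M's verdict on τ(w) differs from the label of w,
       give τ(w) to R as a counterexample;
   (b) otherwise add the columns of w to Γ and output G(M,Γ) again.
```

Figure 1: The learner obtained from R

**Theorem 4.1** (Takada [11, Theorems 5.3 and 6.3]) *Suppose that R identifies the regular sets over Δ, and that the transposed examples meet its requirements.*

1. *In the even case, R′ identifies the language of every t-even k-EMG.*
2. *In the structured case, R′ identifies every k-EMG from structural examples, provided that equivalence queries are used or the examples cover the target.*

*In both cases, if R is polynomial, then so is R′.*

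*Proof.* Let L = L(G) be the target. By Lemma 3.1, τ(L) is regular. Since τ is a bijection, every example, answer and counterexample given to R is valid for the target τ(L). Only columns of L are ever added to Γ, so Γ grows at most |G| times.

Without equivalence queries, M settles on a DFA for τ(L). Also Γ settles on a set containing all columns of L, by its initial value in the even case and by the covering assumption in the structured case. By (2), the final conjecture generates L.

With equivalence queries, consider a counterexample w that reaches step 4(b). It cannot be negative, for then G(M, Γ) would generate w while M rejects τ(w), contrary to (2). So w ∈ L and M accepts τ(w), but G(M, Γ) does not generate w. By (2), w has a column outside Γ. Thus step 4(b) always enlarges Γ, and it occurs at most |G| times. Unless R′ receives "yes" earlier, R therefore goes on until it conjectures a correct M. After that, step 4(a) is impossible, so R′ receives "yes".

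For the time bound, choose G deterministic and of least size. The target of R has size O(|G|) by Lemma 3.1, and τ preserves lengths, so the time of R is polynomial in the parameters of R′. Beyond running R, the learner processes each string exchanged in polynomial time, builds one grammar for each conjecture of R, and builds at most |G| further grammars. Each construction is polynomial in the size of M and the total length of Γ. The former is bounded by the time of R. The latter is at most |G| in the structured case, and in the even case Γ is the fixed finite set X. □

If R is polynomial even in the size of a smallest NFA, the same proof makes R′ polynomial in |G| for every grammar G of the target, deterministic or not.

## 5 Learning from Positive Structural Examples

Takada [11, Theorem 7.3] also shows that every equal matrix language has some grammar that is learnable from positive structural examples. He determinizes a given grammar, inserts chains of empty steps to make it reversible, and applies Angluin's algorithm [1].

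We keep the chains of empty steps, but let their lengths name the vertices. Neither determinization nor state merging is then needed, although the resulting class of grammars differs from his reversible class. Making states visible in the examples is a familiar device; compare the renaming of symbols in [6] and the discussion of state traces in [3].

**Theorem 5.1** *There is a single polynomial learner with the following property. For every k-EMG G there is a k-EMG of size O(|G|²) that generates L(G) and that the learner identifies in the limit from any enumeration of its positive structural examples.*

*Proof.* First remove the inner edges labelled e. To do so, whenever v reaches v′ along such edges, give v a copy of every edge leaving v′, and then delete all inner edges labelled e. Call the result H, and number its vertices other than S and f by 1, 2, ….

Form H⁺ by replacing each numbered vertex v with a path of v edges labelled e. Edges that entered v now enter the start of this path, and edges that left v now leave its end. Then L(H⁺) = L(G) and |H⁺| = O(|G|²).

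A successful path S, v₁, …, vₘ, f of H with labels c₀, …, cₘ becomes a path of H⁺ with labels

> c₀, e (v₁ times), c₁, e (v₂ times), …, e (vₘ times), cₘ,

and every successful path of H⁺ arises in this way. The columns of a structural example, with their markers erased, display this sequence. Set aside its first and last terms. None of c₁, …, cₘ₋₁ equals e, so the maximal runs of e in what remains have lengths v₁, …, vₘ. Each example therefore reveals its path in H, with both vertices and labels.

The learner keeps the graph E of all edges revealed so far, and conjectures the structured grammar of E⁺, using the revealed vertex numbers. This takes polynomial time, because each vertex number is at most the length of an example that reveals it. Eventually E consists of exactly the edges of H that lie on successful paths. From then on the conjecture is fixed and correct. □

## 6 Application to Multitape Automata

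A *k-tape automaton* is a finite automaton whose edges are labelled by k-tuples of strings. It accepts the componentwise concatenations of the labels along paths from an initial to a final state. We write a tuple (w₁, …, wₖ) as the string w₁⊣ ⋯ wₖ⊣, where ⊣ is a new terminal symbol.

Following [11], a *k-tape EMG* is a k-EMG whose initial labels are e and in which ⊣ occurs exactly at the end of each entry of each terminal label. An automaton becomes a k-tape EMG if we add edges labelled e from S to its initial states, and edges labelled (⊣, …, ⊣) from its final states to f. Conversely, we delete S, make its successors initial, make f final, and erase ⊣. So we may give both targets and conjectures as k-tape EMGs.

**Corollary 6.1** *Under the hypotheses of Theorem 4.1, k-tape automata given by t-even k-tape EMGs are learnable, and those given by arbitrary k-tape EMGs are learnable from structural examples. The learners are polynomial if R is. Moreover, every k-tape automaton has an equivalent one whose k-tape EMG is identified in the limit from positive structural examples by a polynomial learner.*

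*Proof.* For Theorem 4.1 we need only make the conjectures k-tape EMGs. Delete from G(M, Γ) every edge whose label, with any markers erased, has the wrong form for its type. On a path yielding a target string w, the labels other than e are the columns of w in order, and these have the required form. So no target string is lost. A correct conjecture therefore stays correct, and a counterexample to the pruned conjecture is also a counterexample to G(M, Γ). The proof of Theorem 4.1 now applies unchanged.

The last assertion follows from Theorem 5.1, since H, H⁺ and E⁺ are k-tape EMGs whenever G is. □
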